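```latex
\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\imp}[1]{\mathsf{imp}({#1})}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{pf}{\par\smallskip\noindent\emph{Proof: }}%
{\hfill$\blacksquare$\par\smallskip}
\begin{document}

\title{The Exact Worst-Case Speedup of a Network Coding Switch with
$d$ Multicast Groups per Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a crossbar switch with fanout splitting and intra-flow
linear network coding, in which each output belongs to at most $d$
distinct destination sets. We show that the worst-case speedup for
100\% throughput, over all switch sizes and all such traffic, is
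exactly $1/(1-(1-1/d)^d)$. The worst case is attained by a hierarchy,
in which any two destination sets are nested or disjoint. For
unicasts together with broadcasts in disjoint domains, the worst-case
speedup is $4/3$, and a $3\times4$ switch with two domains needs it.
For the same class of traffic, the worst-case speedup without coding
is exactly $3/2$. Hence the known example in which coding replaces a
speedup of $3/2-1/N$ is asymptotically the best in this class. The
upper bounds come from a random matching between inputs and
destination sets. We show that they cannot be obtained from the
imperfection ratio of the enhanced conflict graph.
\end{abstract}

\section{Introduction}

An input-queued crossbar can serve any unicast traffic that overloads
none of its ports \cite{uni100}. When the rates are known, a schedule
is found by writing the rate matrix as a mixture of matchings
\cite{chang}. For multicast traffic this is no longer true, even with
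fanout splitting \cite{marsan}, and the fabric has to run faster than
the lines. The factor by which it does so is the \emph{speedup}.

Kim, Sundararajan and M\'edard \cite{ksm} studied the speedup needed
when each input may code over the packets of a flow. They bounded it
by the imperfection ratio of the enhanced conflict graph of
\cite{codingSwitch}. For a $K\times N$ switch that carries only
unicasts and broadcasts, they obtained the bound
$\min(\frac{2K-1}{K},\frac{2N}{N+1})$ and an example that needs
$5/4$. They conjectured that $5/4$ is the right value for $K=2$, and
the conjecture is stated for all $K$ in \cite{journal}. As a measure
of what coding is worth, they used a pattern from \cite{codingSwitch}
in which it replaces a speedup of $3/2-1/N$.

In this paper, we ask how far these results can be improved and
extended. Under unicasts and broadcasts, an output may receive flows
from every input, but it belongs to only two destination sets. This
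remains so when the outputs are divided into several broadcast
domains, such as VLANs. We call a destination set a \emph{group}, and
we say that traffic has \emph{degree} $d$ if the largest number of
groups containing an output is $d$. Let
\begin{equation}\label{sigma}
\sigma_d=\frac{1}{1-(1-1/d)^d}.
\end{equation}
Thus $\sigma_1=1$, $\sigma_2=4/3$, $\sigma_3=27/19$, and $\sigma_d$
increases to $e/(e-1)$. Throughout, coding means intra-flow linear
coding with fanout splitting, as in \cite{ksm}. Our contributions are
the following.
\begin{enumerate}
\item For every $d$, we construct traffic of degree $d$, with nested
or disjoint groups, that needs speedup $\sigma_d$ with coding. In
particular, the value $5/4$ fails as soon as there are two broadcast
domains.
\item We prove that, with coding, speedup $\sigma_d$ suffices for all
admissible traffic of degree at most $d$, in a switch of any size.
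The imperfection ratio cannot give this bound for any $d$.
\item For nested or disjoint groups of degree at most two, we prove
that speedup $3/2$ suffices without coding. This is tight, and it
shows that coding never replaces a speedup larger than $3/2$ on such
traffic. Neither hypothesis can be dropped from the first statement.
\end{enumerate}

The closest work outside switching is on rounding fractional
allocations in combinatorial auctions \cite{feige}, \cite{fv}. In the
language of the switch, the fair contention resolution of Feige and
Vondr\'ak \cite{fv} lets the inputs choose flows independently, and
lets each output choose among the requests it receives. This gives a
speedup of $\sigma_K$. It takes no account of the groups, and it
loses a factor close to $e/(e-1)$ even on uniform unicast traffic in
a large switch. We keep the two stages, but we correlate the inputs.

The constant $1/\sigma_d$ is also familiar from maximum coverage with
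each element in at most $d$ sets \cite{as}. Our setting differs in
that an output can lie in arbitrarily many flows, each of which must
get its own share. We therefore need an estimate for every subset of
the flows through an output. Negative correlation among the edges at
a vertex, as in dependent rounding \cite{gkps}, does not supply it,
since flows to different groups can be positively correlated. We use
the monomer--dimer distribution on matchings \cite{hl}, \cite{kk}.
Distributions of this form have been used before for scheduling
\cite{jw} and for fair allocation \cite{asadpour}. The new steps are
the conditioning argument of Lemma \ref{hit} and the inequality of
Lemma \ref{twice}.

Section \ref{def} fixes the model and collects the facts about random
matchings. Section \ref{lower} gives the lower bounds. Section
\ref{upper} proves the matching upper bound with coding and compares
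it with the imperfection ratio. Section \ref{two} treats unicasts and
broadcast domains, with and without coding. Section \ref{conclusion}
closes with two questions.

\section{Notation and Definitions}\label{def}

We write $[n]$ for $\{1,\dots,n\}$. A \emph{flow} $f=(i,J)$ consists
of an input $i$ and a nonempty set $J$ of outputs. Its
\emph{subflows} are the pairs $(f,j)$ with $j\in J$. A \emph{traffic
pattern} is a set $F$ of flows, and $F_j$ is the set of its flows
that are destined to output $j$.

The \emph{groups} of $F$ are the distinct sets $J$ that occur in it.
A set used by several inputs is counted once. The \emph{degree} of
$F$ is the maximum, over outputs, of the number of groups that
contain the output. We call $F$ \emph{laminar} if any two groups are
nested or disjoint, and \emph{two-level} if it is laminar of degree
at most two.

\subsection{Rate Regions}

Let $\mathbf{r}=(r_f)_{f\in F}$ be a nonnegative rate vector, and put
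$r(A)=\sum_{f\in A}r_f$. The \emph{load} of a port is the total rate
of the flows through it. The \emph{admissible region} $\mathbf{A}$
consists of the vectors with all loads at most 1. We call
$\mathbf{r}$ \emph{strictly admissible} if all rates are positive and
all loads are less than 1. Such vectors are dense in $\mathbf{A}$.

In one slot, each input sends a packet of at most one flow. Each
output receives at most one packet, from a flow destined to it. The
\emph{enhanced conflict graph} $G$ has the subflows as vertices. Two
subflows are adjacent if they have the same output, or if they belong
to different flows of the same input. The stable sets of $G$ are thus
the sets of subflows that can be served in one slot. Let $STAB(G)$ be
the convex hull of their incidence vectors, and let
$\hat{\mathbf{r}}$ give weight $r_f$ to each subflow of $f$. We
denote the rate region with coding by $\mathbf{R}$.

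\begin{theorem}\label{region}
\emph{(Sundararajan \emph{et al.} \cite[Theorem 1]{codingSwitch})
A rate vector $\mathbf{r}$ is in $\mathbf{R}$ if and only if
$\hat{\mathbf{r}}\in STAB(G)$.}
\end{theorem}

Without coding, a packet may be sent in several slots, and it is
\emph{completed} when all its destinations have received it. If some
frame of $T$ slots completes at least $Tr_f$ packets of each flow
$f$, then $\mathbf{r}$ can be served by repeating the frame. The
\emph{uncoded rate region} $\mathbf{R}_0$ is the closure of the set
of such vectors. The regions are closed, and
$\mathbf{R}_0\subseteq\mathbf{R}\subseteq\mathbf{A}$.

\subsection{Speedup}

For a given traffic pattern, define
\begin{align*}
s_{\min}&=\min\{s:\mathbf{A}\subseteq s\mathbf{R}\},\\
s^0_{\min}&=\min\{s:\mathbf{A}\subseteq s\mathbf{R}_0\},\\
\gamma&=\min\{s:\mathbf{R}\subseteq s\mathbf{R}_0\}.
\end{align*}
The first two are the speedups needed for 100\% throughput with and
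without coding. The \emph{coding gain} $\gamma$ is the speedup that
an uncoded switch needs in order to match a coded one. Clearly
$\gamma\le s^0_{\min}$.

Let $QSTAB(G)$ be the set of nonnegative vertex weightings that give
each clique weight at most 1. The \emph{imperfection ratio}
$\imp{G}$ is the least $t$ with $QSTAB(G)\subseteq t\,STAB(G)$
\cite{gerke}. The general bound of \cite{ksm} is
$s_{\min}\le\imp{G}$.

\subsection{Random Matchings}

Let $H$ be a bipartite graph with a positive \emph{activity}
$\lambda_f$ on each edge. The \emph{monomer--dimer distribution}
gives a matching $M$ the probability
\[
\Prb(M)=\frac{1}{Z(H)}\prod_{f\in M}\lambda_f ,
\]
where $Z(H)$ is the sum of these products over all matchings,
including the empty one. Subgraphs inherit the activities.
Conditioning on a vertex $v$ being uncovered gives the distribution
on $H-v$, and this event has probability $Z(H-v)/Z(H)$.

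The facts in this subsection are classical \cite{hl}, \cite{kk}. We
prove them in the form that we need.

\begin{lemma}\label{marginals}
\emph{Let $\mathbf{r}$ be a positive weighting of the edges of $H$
with total weight less than 1 at each vertex. Then there are
activities such that $\Prb(f\in M)=r_f$ for every edge $f$.}
\end{lemma}
\begin{pf}
By the Birkhoff--von Neumann theorem, a ball of some radius $\eta>0$
around $\mathbf{r}$ lies in the convex hull of the matchings. Put
$\theta(M)=\sum_{f\in M}\theta_f$ and
$\Phi(\theta)=\log\sum_M e^{\theta(M)}-\theta\cdot\mathbf{r}$. Then
\[
\Phi(\theta)\ge\max_M\theta(M)-\theta\cdot\mathbf{r}
\ge\eta\|\theta\|,
\]
so $\Phi$ attains its minimum. The gradient vanishes there, which is
the claim for $\lambda_f=e^{\theta_f}$.
\end{pf}

For a set $D$ of vertices, let $\mu_D(H)$ be the expected number of
vertices of $D$ covered by $M$. A deleted vertex counts as uncovered.

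\begin{lemma}\label{deletion}
\emph{Let $D$ lie in one side of $H$, and let $v$ be a vertex.}
\begin{enumerate}
\item[(a)] \emph{If $v$ is in $D$ or on the other side, then
$\mu_D(H-v)\le\mu_D(H)$.}
\item[(b)] \emph{If $v$ is on the side of $D$ but not in $D$, then
$\mu_D(H-v)\ge\mu_D(H)$.}
\end{enumerate}
\end{lemma}
\begin{pf}
Let $X_w$ indicate that $w$ is covered. The covariance $\kappa$ of
$X_v$ and $\sum_{w\in D}X_w$ equals
$\Prb(X_v=0)\,(\mu_D(H)-\mu_D(H-v))$, so it is enough to find its
sign. Take independent samples $M$ and $M'$, and put
$\Delta_w=X_w(M)-X_w(M')$. Then
$2\kappa=\Ex[\Delta_v\sum_{w\in D}\Delta_w]$.

If $\Delta_v\ne0$, then $v$ is an end of a path $Q$ that is a
component of the symmetric difference of $M$ and $M'$. Let $v'$ be
the other end. Exchanging the edges of $M$ and $M'$ along $Q$ is an
involution that preserves $Q$ and the probability of the pair. It
negates $\Delta_v$ and $\Delta_{v'}$ and fixes all other $\Delta_w$.
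The terms with $w\notin\{v,v'\}$ therefore cancel, and
\[
2\kappa=\Ex\Big[\ind_{\Delta_v\ne0}
\big(\ind_{v\in D}+\Delta_v\Delta_{v'}\ind_{v'\in D}\big)\Big].
\]
Since $Q$ alternates, $\Delta_v\Delta_{v'}$ is $1$ if its ends are on
opposite sides, and $-1$ otherwise. The quantity inside the
expectation is thus nonnegative in case (a) and nonpositive in case
(b).
\end{pf}

\begin{corollary}\label{negative}
\emph{If $D$ lies in one side of $H$, then}
\[
\Prb(\text{all of $D$ is uncovered})\le
\prod_{w\in D}\Prb(w\text{ is uncovered}).
\]
\emph{In particular, for distinct $v,w$ on the same side,
$Z(H-v-w)Z(H)\le Z(H-v)Z(H-w)$.}
\end{corollary}
\begin{pf}
Order $D$ as $w_1,w_2,\dots$. The left side is the product over $k$
of the probability that $w_k$ is uncovered in $H-w_1-\dots-w_{k-1}$.
By Lemma \ref{deletion}(b) for the set $\{w_k\}$, none of these
deletions increases that probability.
\end{pf}

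\section{Nested Groups Need Speedup}\label{lower}

We begin with a $3\times4$ switch whose outputs form two domains,
$\{11,12\}$ and $\{21,22\}$. One input has a broadcast to each
domain. Each domain has a further input with a unicast to each of its
two outputs. All six flows have rate $1/2$, so every port has load 1.
In any slot, one of the domains gets no broadcast, and at most one of
its outputs gets a unicast. Hence at most three outputs are served,
and the speedup is at least $4/3$. This argument can be iterated down
a tree.

\begin{proposition}\label{tree}
\emph{For every $d\ge1$, there is a laminar pattern of degree $d$
with $s_{\min}\ge\sigma_d$.}
\end{proposition}
\begin{pf}
For $d=1$, take a single flow. For $d\ge2$, let the outputs be the
words in $[d]^d$, and let $J_w$ be the set of outputs with prefix
$w$. For each word $w$ of length $0,\dots,d-1$, introduce an input
$i_w$ with the $d$ flows $(i_w,J_{wa})$, $a\in[d]$, each of rate
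$1/d$. The groups are laminar. Each output is in exactly $d$ of them,
one for each nonempty prefix, and every port has load 1.

Fix a stable set of $G$. It uses at most one flow of each input.
Build a word letter by letter, following each prefix $w$ by a letter
$a$ such that $(i_w,J_{wa})$ is not used. There are at least $d-1$
choices at each step, so at least $(d-1)^d$ outputs are built in this
way. None of them is served. The stable set therefore has at most
$d^d-(d-1)^d$ vertices. The entries of $\hat{\mathbf{r}}$ sum to
$d^d$, so Theorem \ref{region} gives
$s_{\min}\ge d^d/(d^d-(d-1)^d)=\sigma_d$.
\end{pf}

A similar tree gives a larger bound without coding. For $d=2$ it is,
up to the choice of rates, the example of \cite{codingSwitch}
mentioned in the introduction.

\begin{proposition}\label{uncodedtree}
\emph{For all $d\ge2$ and $n\ge2$, there is a laminar pattern of
degree $d$ with}
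\[
s^0_{\min}\ge\frac{n}{n+1}\Big(2-(1-1/d)^{d-1}\Big).
\]
\end{pf_placeholder}
\end{proposition}
\begin{pf}
Put $m=d-1$, and let the outputs be the words in $[m]^m\times[n]$.
For $k\in[d]$ and $w\in[m]^{k-1}$, introduce an input $i_w$ at
\emph{level} $k$. It has a flow to each $J_{wa}$, where $a\in[m]$ if
$k\le m$ and $a\in[n]$ if $k=d$. Give each input load $n/(n+1)$,
divided equally among its flows. Every output then has load 1.

Consider a frame of $T$ slots in which each input completes at least
$p$ packets. Call a transmission \emph{whole} if it reaches all the
destinations of its flow. For $k\le m$, let $x_k$ be the average
number of whole transmissions of an input at level $k$. Put
$y_k=(x_1+\dots+x_k)/m$, with $y_0=0$.

A whole transmission to $J_{wa}$ \emph{silences} every input whose
word has prefix $wa$, since it occupies all the outputs of that
input. Simultaneous whole transmissions silence disjoint sets of
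inputs. Level $l$ makes $m^{l-1}x_l$ whole transmissions, and each
silences $m^{k-1-l}$ of the $m^{k-1}$ inputs at a level $k>l$. Hence
an input at level $k$ is silenced in $y_{k-1}$ slots on average.

A completed packet with no whole transmission takes at least two
slots. Averaging over each level gives
\[
T\ge 2p-x_k+y_{k-1}\quad(k\le m),\qquad T\ge p+y_m .
\]
Put $z_k=y_k+2p-T$. These inequalities say that $x_k\ge z_{k-1}$ and
$z_m\le p$. Since $z_k=z_{k-1}+x_k/m$, we get
\[
p\ge z_m\ge(1+1/m)^m(2p-T).
\]
Thus $T\ge p\,(2-(1-1/d)^{d-1})$. Every vector in $\mathbf{R}_0$
therefore has an input of load at most $1/(2-(1-1/d)^{d-1})$, and the
claim follows.
\end{pf}

\section{Degree Bounds Speedup}\label{upper}

In this section, we show that the tree of Proposition \ref{tree} is
the worst pattern of degree $d$, laminar or not.

Given a pattern $F$, let $H$ be the bipartite graph with the inputs
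on one side, the groups on the other, and the flows as edges. Let
$\mathbf{r}$ be strictly admissible. The total rate into a group is
at most the load of any of its outputs, so Lemma \ref{marginals}
applies. It gives a monomer--dimer matching $M$ of $H$ with
\begin{equation}\label{marg}
\Prb(f\in M)=r_f\qquad\text{for all }f\in F .
\end{equation}
We think of the flows in $M$ as making requests. An output may still
receive one request from each of its groups, and it has to choose
among them.

\subsection{Requests at One Output}

\begin{lemma}\label{hit}
\emph{If output $j$ is in at most $d$ groups, then for every
$A\subseteq F_j$,}
\[
\Prb(M\cap A\ne\emptyset)\ge r(A)/\sigma_d .
\]
\end{lemma}
\begin{pf}
Let $D$ be the set of groups that contain $j$. The edges of $H$ that
meet $D$ are exactly the flows in $F_j$. Put $C=F_j\setminus A$. We
condition on the part of $M$ that lies in $C$.

For a matching $S\subseteq C$, let $H_S$ be obtained from $H$ by
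deleting all edges of $C$ and all vertices covered by $S$. Given
$M\cap C=S$, the matching $M\setminus S$ has the monomer--dimer
distribution on $H_S$. Every edge of $H_S$ that meets $D$ is in $A$,
and every edge of $A$ meets $D$ in one vertex. Hence $|M\cap A|$ is
the number of vertices of $D$ covered by $M\setminus S$, and
\begin{equation}\label{mus}
\mu_S:=\Ex\big[\,|M\cap A|\ \big|\ M\cap C=S\,\big]=\mu_D(H_S).
\end{equation}

We claim that $\mu_S\le1$ for every $S$. For the empty matching,
(\ref{marg}) and the union bound give
\[
r(A)=\Ex|M\cap A|\ge\mu_\emptyset\,\Prb(M\cap C=\emptyset)
\ge\mu_\emptyset\,(1-r(C)).
\]
The load of $j$ is $r(A)+r(C)<1$, so $\mu_\emptyset\le1$. Any other
$H_S$ is obtained from $H_\emptyset$ by deleting inputs and vertices
of $D$. Lemma \ref{deletion}(a) then gives $\mu_S\le\mu_\emptyset$,
which proves the claim.

Let $p_J$ be the probability that $J\in D$ is covered in $H_S$, so
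that $\sum_{J\in D}p_J=\mu_S$. Apply Corollary \ref{negative} in
$H_S$, and then the inequality of arithmetic and geometric means.
Since $|D|\le d$, this gives
\begin{align*}
\Prb(M\cap A\ne\emptyset\mid M\cap C=S)
&\ge1-\prod_{J\in D}(1-p_J)\\
&\ge1-(1-\mu_S/d)^d\\
&\ge\mu_S/\sigma_d .
\end{align*}
The last step holds because $\mu\mapsto1-(1-\mu/d)^d$ is concave on
$[0,1]$, with values $0$ and $1/\sigma_d$ at the ends. By
(\ref{mus}), the average of $\mu_S$ is $r(A)$. Averaging over $S$
completes the proof.
\end{pf}

\subsection{Speedup of $\sigma_d$}

\begin{theorem}\label{main}
\emph{With intra-flow coding, every traffic pattern of degree at most
$d$ has $s_{\min}\le\sigma_d$. For each $d\ge1$, equality holds for
some laminar pattern of degree $d$.}
\end{theorem}
\begin{pf}
Since $\mathbf{R}$ is closed, it is enough to serve
$\mathbf{r}/\sigma_d$ for strictly admissible $\mathbf{r}$. Fix an
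output $j$, and form a network with a source, a node for each
$f\in F_j$, a node for each matching $M$, and a sink. Join the source
to $f$ with capacity $r_f/\sigma_d$. Join $f$ to $M$ with infinite
capacity if $f\in M$. Join $M$ to the sink with capacity $\Prb(M)$.

If a finite cut has exactly the flows of $A\subseteq F_j$ on the
source side, then its capacity is at least
\[
r(F_j\setminus A)/\sigma_d+\Prb(M\cap A\ne\emptyset).
\]
By Lemma \ref{hit}, this is at least $r(F_j)/\sigma_d$. A maximum
flow therefore saturates all arcs out of the source. Let $q_j(f,M)$
be its value on the arc from $f$ to $M$, divided by $\Prb(M)$. Then
\[
\sum_{f\in M\cap F_j}q_j(f,M)\le1,\qquad
\sum_{M\ni f}\Prb(M)\,q_j(f,M)=\frac{r_f}{\sigma_d}.
\]

Now sample $M$, and let each output $j$ accept at most one flow,
choosing $f$ with probability $q_j(f,M)$. Each input has at most one
flow in $M$, so the accepted subflows form a stable set of $G$. This
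set contains each subflow of $f$ with probability $r_f/\sigma_d$.
Hence $\hat{\mathbf{r}}/\sigma_d\in STAB(G)$, and Theorem
\ref{region} gives $\mathbf{r}/\sigma_d\in\mathbf{R}$. The equality
case is Proposition \ref{tree}.
\end{pf}

Coding lowers the worst-case speedup of laminar traffic at every
degree $d\ge2$. Indeed, the bound of Proposition \ref{uncodedtree}
tends to $3/2$, $14/9$ and $101/64$ for $d=2,3,4$, while $\sigma_d$
is $4/3$, $27/19$ and $256/175$. For $d\ge5$, its limit is at least
$2-(4/5)^4>e/(e-1)>\sigma_d$.

\subsection{Comparison with the Imperfection Ratio}

It is noted in \cite{ksm} that $s_{\min}$ can be smaller than
$\imp{G}$, since the subflows of a flow must have equal weights. We
show that the imperfection ratio can exceed any given $\sigma_d$ on
traffic of degree one. No estimate of $\imp{G}$ can therefore prove
Theorem \ref{main}. The weights come from a coverage construction of
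a standard type (compare \cite{feige}).

\begin{proposition}\label{gap}
\emph{For every $\epsilon>0$, there is a pattern with pairwise
disjoint groups for which $s_{\min}=1$ and
$\imp{G}\ge e/(e-1)-\epsilon$.}
\end{proposition}
\begin{pf}
Let $m\ge2$, and take $K=mt$ inputs and $m$ disjoint groups. Each
group has $\binom{K}{m}$ outputs, labeled by the $m$-element sets of
inputs. Every input has a flow to every group. The degree is one, so
$s_{\min}=1$.

Give a subflow weight $1/m$ if its input is in the label of its
output, and weight 0 otherwise. A clique of $G$ lies at a single
input or at a single output. In both cases it has at most $m$
vertices of positive weight. The weighting is thus in $QSTAB(G)$, and
its total is $m\binom{K}{m}$.

In a stable set, let $k_l$ inputs serve the $l$th group. Then
$\sum_l k_l\le K$. The function $k\mapsto\binom{K-k}{m}$ is convex
and nonincreasing on $\{0,\dots,K\}$. Hence the number of vertices of
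positive weight in the stable set is at most
\[
\sum_{l=1}^m\Big[\tbinom{K}{m}-\tbinom{K-k_l}{m}\Big]
\le m\Big[\tbinom{K}{m}-\tbinom{K-t}{m}\Big].
\]
It follows that $\imp{G}\ge1/(1-\binom{K-t}{m}/\binom{K}{m})$. This
tends to $\sigma_m$ as $t\to\infty$, and $\sigma_m\to e/(e-1)$.
\end{pf}

\section{Bounds on Speedup for Unicasts and Broadcast
Domains}\label{two}

Partition the outputs into domains, and allow each input to send a
unicast to any output and a broadcast to any domain. The resulting
pattern is two-level. The case of a single domain is the one studied
in \cite{ksm}.

\subsection{Speedup of $4/3$ with Coding}

\begin{corollary}\label{fourthirds}
\emph{With intra-flow coding, speedup $4/3$ suffices for unicasts and
broadcasts in any number of disjoint domains. It is necessary in a
$3\times4$ switch with two domains of two outputs each.}
\end{corollary}
\begin{pf}
Apply Theorem \ref{main} with $d=2$, and use the example that opens
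Section \ref{lower}.
\end{pf}

For comparison, the single-domain bound of \cite{ksm} is at least
$3/2$ when $K\ge2$ and $N\ge3$, and it tends to 2 as $K$ and $N$
grow. We do not claim that $4/3$ is tight for a single domain.

\subsection{Speedup of $3/2$ without Coding}

Let $F$ be two-level. Call the maximal groups \emph{upper} and the
others \emph{lower}, and use the same words for their flows. The
upper groups are disjoint. Each lower group lies in one upper group
and meets no other group.

We again use the matching $M$ of (\ref{marg}). Inside a probability,
a flow $f$ stands for the event $f\in M$. A group $J$ stands for the
event that $J$ is covered, and $\bar J$ for its complement. Let
$\delta(J)$ be the set of flows with destination set $J$.

\begin{lemma}\label{twice}
\emph{Let $L$ be a lower group inside the upper group $J$, and let
$g\in\delta(L)$. Then}
\[
\sum_{f\in\delta(J)}\Prb(f,g)\,\Prb(L\mid f)\le\Prb(g,\bar J).
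\]
\end{lemma}
\begin{pf}
We first show that, for each $f\in\delta(J)$,
\begin{equation}\label{exchange}
\Prb(f,g)\,\Prb(\bar J,\bar L)\le\Prb(f,\bar L)\,\Prb(g,\bar J).
\end{equation}
Write $f=(i,J)$ and $g=(i',L)$. If $i=i'$, the left side is zero.
Otherwise, put $H'=H-J-L$. After we cancel the common factor
$\lambda_f\lambda_g/Z(H)^2$, inequality (\ref{exchange}) reads
\[
Z(H'-i-i')\,Z(H')\le Z(H'-i)\,Z(H'-i').
\]
This is Corollary \ref{negative} for the two inputs.

Use $\Prb(f,\bar L)\le\Prb(f)$ in (\ref{exchange}), multiply by
$\Prb(L\mid f)$, and sum over $f$. This gives
\[
\sum_{f\in\delta(J)}\Prb(f,g)\,\Prb(L\mid f)
\le\Prb(g,\bar J)\,\frac{\Prb(J,L)}{\Prb(\bar J,\bar L)} .
\]
Finally, $\Prb(J)+\Prb(L)$ is the load of any output in $L$. Hence
$\Prb(\bar J,\bar L)-\Prb(J,L)=1-\Prb(J)-\Prb(L)>0$, and the fraction
is less than 1.
\end{pf}

\begin{proposition}\label{threehalves}
\emph{Every two-level pattern has $s^0_{\min}\le3/2$. The schedule
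sends each packet in at most two slots.}
\end{proposition}
\begin{pf}
Let $\mathbf{r}$ be strictly admissible. In each slot, draw an
independent copy of $M$. For each upper flow $f=(i,J)$, divide the
slots whose matching contains $f$ into consecutive triples. In each
triple, $f$ acts as follows.
\begin{enumerate}
\item In the first slot, it sends a new packet to all of $J$.
\item In the second slot, it sends another new packet to all of $J$
except the lower groups covered by the current matching.
\item In the third slot, it sends that packet to the lower groups
that it skipped.
\end{enumerate}
A lower flow in the current matching sends a new packet to its entire
group, unless an upper flow is using that group. In that case, it is
\emph{blocked} and sends nothing. A matching has at most one flow for
each input and each group, so the switch constraints hold in every
slot.

All rates below are almost sure limits, by the strong law of large
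numbers. An upper flow $f$ has $r_f/3$ triples per slot, and it
completes two packets in each. Its rate is $2r_f/3$.

Now let $g\in\delta(L)$ be a lower flow, with $L\subset J$. The
matchings in the slots of a given $f\in\delta(J)$ are independent,
each with law $\Prb(\,\cdot\mid f)$. In a triple of $f$, the flow $g$
is blocked in the first slot with probability $\Prb(g\mid f)$. It is
never blocked in the second. It is blocked in the third with
probability $\Prb(L\mid f)\,\Prb(g\mid f)$. By Lemma \ref{twice}, the
rate at which $g$ is blocked is
\begin{multline*}
\frac13\sum_{f\in\delta(J)}\Prb(f,g)\big(1+\Prb(L\mid f)\big)\\
\le\frac13\big(\Prb(g,J)+\Prb(g,\bar J)\big)=\frac{r_g}{3}.
\end{multline*}
So $g$ completes packets at rate at least $2r_g/3$.

Long initial segments of a typical run are frames whose rates
approach these limits. Hence $\frac23\mathbf{r}\in\mathbf{R}_0$.
Since $\mathbf{R}_0$ is closed, the same holds for every
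$\mathbf{r}\in\mathbf{A}$.
\end{pf}

\begin{theorem}\label{gain}
\emph{Over all two-level patterns, the supremum of $s^0_{\min}$ and
the supremum of the coding gain $\gamma$ both equal $3/2$. The same
is true over patterns of unicasts and broadcasts with a single
domain.}
\end{theorem}
\begin{pf}
By Proposition \ref{threehalves}, $\gamma\le s^0_{\min}\le3/2$. For
the converse, take the $2\times N$ pattern of
\cite[Section IV-B]{codingSwitch}. Input 1 has a broadcast of rate
$r_0=1-1/N$, and input 2 has a unicast of rate $r_j=1/N$ to each
output $j$. It is shown there that this vector is in $\mathbf{R}$,
and that every vector in $\mathbf{R}_0$ satisfies
$2r_0+\sum_j r_j\le2$. Hence $\gamma\ge3/2-1/N$.
\end{pf}

Both hypotheses of Proposition \ref{threehalves} are needed. By
Proposition \ref{uncodedtree}, laminar patterns of degree three can
require an uncoded speedup arbitrarily close to $14/9$.

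For degree two without laminarity, we use an example modeled on those
for subadditive utilities in \cite{feige}. Give each of $K$ inputs
two flows of rate $1/2$. For every pair of flows at different inputs,
create an output destined to receive exactly those two. At most one
transmission in a slot can then be whole. If each input completes $p$
packets in $T$ slots, then $2Kp-T\le KT$. Therefore
$s^0_{\min}\ge2K/(K+1)$, which exceeds $3/2$ for $K\ge4$.

\section{Conclusion}\label{conclusion}

With intra-flow coding, the worst-case speedup for traffic with $d$
groups per output is $\sigma_d$, and a tree of nested groups attains
it. The case $d=1$ recovers the classical result for unicast traffic.
For unicasts and broadcasts in disjoint domains, the worst-case
speedup is $3/2$ without coding and $4/3$ with it, and the speedup
that coding can replace has supremum $3/2$.

We leave two questions. The first is the exact uncoded speedup for
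laminar patterns of degree $d\ge3$, for which we have proved only the
lower bound of Proposition \ref{uncodedtree}.

The second concerns coding across flows, to which Proposition
\ref{tree} does not apply. Suppose that outputs may overhear packets
of other flows. In the $3\times4$ example, let $a_1,a_2$ and
$b_1,b_2$ be packets of the two broadcasts, and let $u$ denote a
unicast packet. The following table lists what each output receives
in five slots.
\[
\begin{array}{c|ccccc}
\text{output}&1&2&3&4&5\\\hline
11&a_1&a_2&-&u&u\\
12&a_1&u&u&b_2&a_2\oplus b_2\\
21&-&u&b_1&b_2&u\\
22&u&a_2&b_1&u&a_2\oplus b_2
\end{array}
\]
Every flow delivers two packets, so speedup $5/4$ suffices for these
rates. We do not know whether coding across flows achieves $5/4$ for
all two-level traffic.

\begin{thebibliography}{99}

\bibitem{uni100}
N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand,
``Achieving 100\% throughput in an input-queued switch,''
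\emph{IEEE Trans. Commun.}, vol. 47, no. 8, 1999.

\bibitem{chang}
C.-S. Chang, W.-J. Chen, and H.-Y. Huang, ``Birkhoff--von Neumann
input buffered crossbar switches,'' in \emph{Proc. IEEE INFOCOM},
2000.

\bibitem{marsan}
M. Ajmone Marsan, A. Bianco, P. Giaccone, E. Leonardi, and F. Neri,
``Multicast traffic in input-queued switches: optimal scheduling and
maximum throughput,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 3,
2003.

\bibitem{ksm}
M. Kim, J. K. Sundararajan, and M. M\'edard, ``Network coding for
speedup in switches,'' in \emph{Proc. IEEE ISIT}, 2007.
arXiv:0805.1088.

\bibitem{codingSwitch}
J. K. Sundararajan, M. M\'edard, M. Kim, A. Eryilmaz, D. Shah, and
R. Koetter, ``Network coding in a multicast switch,'' in \emph{Proc.
IEEE INFOCOM}, 2007. arXiv:cs/0608044.

\bibitem{journal}
M. Kim, J. K. Sundararajan, M. M\'edard, A. Eryilmaz, and
R. K\"otter, ``Network coding in a multicast switch,'' \emph{IEEE
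Trans. Inf. Theory}, vol. 57, no. 1, 2011. arXiv:0810.1735.

\bibitem{feige}
U. Feige, ``On maximizing welfare when utility functions are
subadditive,'' \emph{SIAM J. Comput.}, vol. 39, no. 1, 2009.

\bibitem{fv}
U. Feige and J. Vondr\'ak, ``The submodular welfare problem with
demand queries,'' \emph{Theory of Computing}, vol. 6, 2010.

\bibitem{as}
A. A. Ageev and M. I. Sviridenko, ``Pipage rounding: a new method of
constructing algorithms with proven performance guarantee,''
\emph{J. Comb. Optim.}, vol. 8, no. 3, 2004.

\bibitem{gkps}
R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan,
``Dependent rounding and its applications to approximation
algorithms,'' \emph{J. ACM}, vol. 53, no. 3, 2006.

\bibitem{hl}
O. J. Heilmann and E. H. Lieb, ``Theory of monomer-dimer systems,''
\emph{Commun. Math. Phys.}, vol. 25, 1972.

\bibitem{kk}
J. Kahn and P. M. Kayll, ``On the stochastic independence properties
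of hard-core distributions,'' \emph{Combinatorica}, vol. 17, no. 3,
1997.

\bibitem{jw}
L. Jiang and J. Walrand, ``A distributed CSMA algorithm for
throughput and utility maximization in wireless networks,''
\emph{IEEE/ACM Trans. Netw.}, vol. 18, no. 3, 2010.

\bibitem{asadpour}
A. Asadpour and A. Saberi, ``An approximation algorithm for max-min
fair allocation of indivisible goods,'' \emph{SIAM J. Comput.},
vol. 39, no. 7, 2010.

\bibitem{gerke}
S. Gerke and C. McDiarmid, ``Graph imperfection,'' \emph{J. Combin.
Theory Ser. B}, vol. 83, no. 1, 2001.

\end{thebibliography}
\end{document}
```

Typesetting correction: delete the stray line `\end{pf_placeholder}` in Proposition III.2 before compiling.
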